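# The Price of a LipsFormer Certificate: A Fourth-Root Law Below Logarithmic Depth or Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much is lost when the Lipschitz constant of a network is certified module by module, as in LipsFormer. Every labelling of $\{\pm1\}^N$ by signs has a 1-Lipschitz extension. Consider a LipsFormer of any width, with bounded attention temperature, whose depth or total residual budget is $o(\log N)$. We prove that it needs a certificate of at least $N^{1/4-o(1)}$ to fit majority, parity, or almost any labelling with unit margin on all inputs. Conversely, two hidden layers of unrestricted width fit every labelling with certificate $O(N^{1/4}\log^{3/4}N)$. The lower bound also holds for the semidefinite certificate LipSDP-Neuron on ReLU networks with $o(\log N)$ layers. Our main tool is a dimension-free version of the Bourdaud–Meyer theorem. For every symmetric, conjugation-invariant convolution semigroup on a compact group, the map $f\mapsto|f|$ is bounded in the associated Sobolev seminorm of order $s\in[1,3/2)$, with a constant depending only on $s$. This covers independent tokens and slices of the cube, and the threshold $3/2$ is sharp.

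## 1 Introduction

Lipschitz bounds are widely used to justify the stability and robustness of neural networks. In LipsFormer, Qi et al. [1] make them a design rule for Transformers. Each module is given a Lipschitz bound in terms of its weights, and these bounds are multiplied. If $L$ residual branches have bounds at most $\kappa$ and weights $1/L$, the product is at most $e^\kappa$ at every depth. We call such a product a *certificate*.

The rule is meant to exclude only functions that are too sensitive, and we ask what else it excludes. It is well known that a product bound can be loose for a given network. Our question concerns a given *task*: how small can the certificate be, over all weights and all widths that solve it?

Related work falls into four groups.

1. *Upper bounds.* Kim et al. [2] and Castin et al. [3] study the Lipschitz constant of attention. Fazlyab et al. [4] improve on the product of spectral norms by semidefinite programming.
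2. *Obstructions.* ReLU networks with spectral norms at most one cannot represent $|x|$ exactly [5, 6]. Constraints in the $\infty$-norm obstruct even approximation [6, 7]. Limits on the certified radius at a given depth and any width appear in [8].
3. *Universality.* When depth and width are both free, layerwise constraints in the Euclidean norm are compatible with universal approximation [9, 10, 11].
4. *Truncation in Sobolev spaces.* The absolute value is bounded on $H^s(\mathbb R^d)$ for $0\le s<3/2$ [12, 13].

In this paper we find the optimal certificate on the Boolean cube, up to a factor $N^{o(1)}$, for networks of sublogarithmic depth or budget. The loss arises because the modules preserve almost half a derivative more than Lipschitz continuity requires, whatever the number of tokens and the width. Majority illustrates the result. Its true Lipschitz constant is $1$, the usual linear classifier has certificate of order $\sqrt N$, and the optimum in our regime is $N^{1/4+o(1)}$.

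The contributions are the following.

- We prove a dimension-free truncation inequality for conjugation-invariant random walks on compact groups, with the sharp threshold $3/2$ (Theorem 1).
- We show that the LipsFormer modules, including cosine attention at bounded temperature, propagate this smoothness (Theorem 2). For independent tokens and bounded certificate and budget, the weight of interactions among $k$ or more tokens decays as $k^{-3/2+o(1)}$.
- We prove the fourth-root law (Theorem 3), and extend its lower bound to LipSDP-Neuron. Some restriction on depth or budget is necessary: with the absolute value as activation, $\log_2N$ blocks compute parity with a bounded certificate.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|W\|$ for the spectral norm, and $\|f\|_2$ for the $L^2$ norm on a probability space. A token sequence is treated as one long vector. Fix a bound $\tau_0$ on the attention temperature; Qi et al. use $\tau=12$. The positive constants $c,C$ depend at most on $\tau_0$ and may change between occurrences.

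Let $\varphi(z)=z/\sqrt{1+|z|^2}$. A head of scaled cosine similarity attention (SCSA) maps tokens $x_i$ to $\nu o_i$, where

$$
o_i=\frac{\sum_j e^{\tau\,\varphi(z_i^Q)\cdot\varphi(z_j^K)}\,\varphi(z_j^V)}{\sum_j e^{\tau\,\varphi(z_i^Q)\cdot\varphi(z_j^K)}},\qquad z_i^\bullet=\epsilon^{-1/2}W^\bullet x_i,\qquad 0\le\tau\le\tau_0 .
$$

The sums run over the window containing $i$. The windows partition the tokens, and a single global window is allowed. With several heads, $W^Q,W^K,W^V$ denote the stacked projections, and a matrix $W^O$ is applied to the concatenated outputs.

**Definition 1.** A *LipsFormer* is a finite composition of affine maps $z\mapsto A_jz+b_j$ and $L$ residual blocks $z\mapsto z+\alpha_l\odot f_l(z)$. All dimensions are arbitrary. Each branch has one of two forms.

- A feed-forward or convolutional branch $W_2\sigma(W_1z+b)+b'$ has cost $c_l=\|W_2\|\|W_1\|$. Here $\sigma$ is the identity, ReLU, GELU, $\tanh$ or the absolute value.
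- An SCSA branch has cost $c_l=|\nu|\epsilon^{-1/2}\|W^O\|\big(\tau\|W^Q\|+\tau\|W^K\|+\|W^V\|\big)$.

With $t_l=\|\alpha_l\|_\infty c_l$, the *budget* and the *certificate* are

$$
\kappa=\sum_{l=1}^Lt_l,\qquad K=\prod_j\|A_j\|\prod_{l=1}^L(1+t_l).
$$

The affine maps cover patch embedding, patch merging, CenterNorm, pooling and the classifier head. Our attention cost omits the factors that grow with the number of tokens in [1, Theorem 1]. A lower bound on $K$ therefore also applies to the certificate computed from that theorem.

**Lemma 1.** *Take an ordinary network with $L$ hidden layers, one of the activations above, and product of spectral norms $K_0$. For every $t>0$, it is a LipsFormer with $L$ blocks, $\kappa=tL$ and $K=(1+1/t)^LK_0$.*

*Proof.* Write each activation layer as $z\mapsto(z,0)\mapsto(z,t\sigma(z))\mapsto\sigma(z)$. The middle map is a residual block. The three maps contribute factors $1$, $1+t$ and $1/t$. ∎

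**Definition 2.** Let $G$ be a compact metrizable group with Haar probability measure. A probability measure on $G$ is *admissible* if it is invariant under inversion and conjugation. Given a weakly continuous convolution semigroup $(\mu_t)_{t\ge0}$ of admissible measures, starting from the point mass at the identity, put

$$
P_tf(x)=\mathbb E_{\xi\sim\mu_t}f(x\xi),\qquad P_t=e^{-t\Lambda},\qquad [f]_s=\|\Lambda^{s/2}f\|_2 .
$$

Independent tokens $x_1,\dots,x_N$ with arbitrary laws fit this definition. Write each token as a function of a uniform point on a circle, and let $G$ be the product of the circles. Under $\mu_t$, each coordinate is independently the identity with probability $e^{-t}$ and uniform otherwise. If $f=\sum_Sf_S$ is the Efron–Stein (ANOVA) decomposition [14], then $P_tf_S=e^{-t|S|}f_S$. Hence

$$
[f]_s^2=\sum_{S\subseteq\{1,\dots,N\}}|S|^s\|f_S\|_2^2. \tag{1}
$$

Our other example is the random transposition walk on the symmetric group.

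## 3 A Condition for Propagating Smoothness

We track a seminorm through the network. It is quadratic, so that linear maps act on it through their spectral norms. We require one nonlinear property.

**Definition 3.** Let $H$ be a nonnegative self-adjoint operator on a real $L^2$ space with $H1=0$. Put $[f]=\|Hf\|_2$, with value $\infty$ outside the domain of $H$. For $B\ge1$, this seminorm is *$B$-stable* if

$$
[\,|f|\,]\le B[f]\qquad\text{for all }f\in L^2 .
$$

For a vector-valued function $z$, put $[z]^2=\sum_a[z_a]^2$.

**Theorem 1.** *In the setting of Definition 2, let $1\le s<3/2$. Then $[\cdot]_s$ is $B_s$-stable with*

$$
B_s=\exp\Big(\frac{C}{3/2-s}\Big),
$$

*where $C$ is absolute. For $s\ge3/2$, no constant independent of $N$ works for the seminorm (1) on the uniform cube $\{\pm1\}^N$.*

The proof is in Appendix A. Its idea is that, along a few steps of the walk, $f$ is close to a sum of independent increments. The absolute value creates roughness only where this sum crosses zero. Crossings are rare enough to gain a factor $R^{-1/2}$ over $R$ steps.

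## 4 Smoothness of LipsFormer

### 4.1 Modules

Fix a $B$-stable seminorm. In this section $a\lesssim b$ means $a\le CB^Cb$. Minkowski's integral inequality holds for $[\cdot]$, as one sees by replacing $H$ with $\min(H,m)$ and letting $m\to\infty$.

#### 4.1.1 CenterNorm and other affine maps

Suppose $[z]<\infty$, and let $\Sigma$ be the Gram matrix of the functions $Hz_a$. Then

$$
[Az+b]^2=\operatorname{tr}(A\Sigma A^\top)\le\|A\|^2[z]^2. \tag{2}
$$

For a standard Gaussian vector $g$ and a square-integrable family of scalar functions $u_g$, we also have

$$
\mathbb E_g[g\cdot z]^2=[z]^2,\qquad \big[\,\mathbb E_g(g\,u_g)\,\big]^2\le\mathbb E_g[u_g]^2. \tag{3}
$$

The second statement is Bessel's inequality for the orthonormal coordinates of $g$.

#### 4.1.2 Feed-forward and convolutional branches

If $\sigma$ is Lipschitz and $\sigma'$ has bounded variation, then

$$
\sigma(t)=\sigma(0)+\frac{\sigma'(-\infty)+\sigma'(\infty)}2\,t+\frac12\int\big(|t-r|-|r|\big)\,d\sigma'(r).
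$$

Stability and Minkowski's inequality give

$$
[\sigma(f)]\le B\big(\|\sigma'\|_\infty+\operatorname{TV}(\sigma')\big)[f]. \tag{4}
$$

All activations in Definition 1 qualify. Together with (2), this yields $[f_l(z)]\lesssim c_l[z]$ for these branches.

Inequality (4) also applies to a smooth function on a compact interval containing the range of $f$, after extending it affinely. In particular, $4fu=(f+u)^2-(f-u)^2$ gives

$$
[fu]\lesssim[f]+[u]\qquad\text{when }|f|,|u|\le C. \tag{5}
$$

#### 4.1.3 Scaled cosine similarity attention

**Lemma 2.** *Every SCSA branch satisfies $[f_l(z)]\lesssim c_l[z]$, uniformly in the number of tokens, the number of heads and their dimensions.*

*Proof.* Let $\psi(t)=\int_0^te^{-u^2/2}du$, a bounded function to which (4) applies. Gaussian integration by parts gives

$$
\mathbb E_g\big(g\,\psi(g\cdot z)\big)=z\,\mathbb E_ge^{-(g\cdot z)^2/2}=\varphi(z).
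$$

By (3)–(5), any scalar function $r$ with $|r|\le e^{2\tau_0}$ therefore satisfies

$$
[r\varphi(z)]\lesssim[r]+[z]. \tag{6}
$$

Taking $r=1$ gives $[\varphi(z)]\lesssim[z]$.

For a vector $u$, the identity $|u|=\sqrt{\pi/2}\,\mathbb E_g|g\cdot u|$ gives $[\,|u|\,]\lesssim[u]$. If $q$ and $k$ take values in the unit ball, then $4q\cdot k=|q+k|^2-|q-k|^2$ and (4) give $[q\cdot k]\lesssim[q]+[k]$. Thus $e_{ij}=\exp\big(\tau\varphi(z_i^Q)\cdot\varphi(z_j^K)\big)$ obeys

$$
[e_{ij}]\lesssim\tau[z_i^Q]+\tau[z_j^K].
$$

Let $\operatorname{avg}_j$ denote the average over the window of $i$. Both $e_{ij}$ and $\bar e_i=\operatorname{avg}_je_{ij}$ lie in $[e^{-\tau_0},e^{\tau_0}]$. Apply (4) to $1/\bar e_i$, then (5) to $r_{ij}=e_{ij}/\bar e_i$, and then (6) to $o_i=\operatorname{avg}_jr_{ij}\varphi(z_j^V)$. We obtain

$$
[o_i]\lesssim\tau[z_i^Q]+\operatorname{avg}_j\big(\tau[z_j^K]+[z_j^V]\big).
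$$

Square this and sum over tokens and heads, using $\sum_i(\operatorname{avg}_ja_j)^2\le\sum_ja_j^2$ in each window. Inequality (2) completes the proof. ∎

#### 4.1.4 Weighted residual shortcut

With $M=CB^C\ge1$, the preceding estimates give

$$
[z+\alpha_l\odot f_l(z)]\le(1+Mt_l)[z]\le(1+t_l)\min\{M,e^{Mt_l}\}[z]. \tag{7}
$$

### 4.2 The whole network

Multiplying (2) and (7) along the network proves the following.

**Theorem 2.** *Let $[\cdot]$ be $B$-stable and let $M=CB^C$. Every LipsFormer $F$ and every square-integrable random input $X$ with $[X]<\infty$ satisfy*

$$
[F(X)]\le K\min\{M^L,e^{M\kappa}\}\,[X].
$$

Taking the seminorm (1) gives a statement about interactions between tokens.

**Corollary 1.** *Let the tokens be independent with finite variance. For $1\le s<3/2$, $M=e^{C/(3/2-s)}$ and $k\ge1$,*

$$
\sum_{|S|\ge k}\|F_S\|_2^2\le k^{-s}K^2\min\{M^L,e^{M\kappa}\}^2\sum_i\mathbb E|x_i-\mathbb Ex_i|^2 .
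$$

Lipschitz continuity alone gives only the rate $k^{-1}$. That rate is attained by the parities of $N/k$ disjoint blocks of $k$ bits, which form a 1-Lipschitz map on the cube.

## 5 The Fourth-Root Law

### 5.1 Setup and result

A network $F$ *realizes* a labelling $y:\{\pm1\}^N\to\{\pm1\}$ if $y(x)F(x)\ge1$ for every $x$. A valid Lipschitz bound $K$ then certifies each prediction within Euclidean radius $1/K$. Distinct vertices are at distance at least $2$, so every labelling is 1-Lipschitz and has a 1-Lipschitz extension to $\mathbb R^N$.

Consider the cube edges joining a vertex with $\lfloor N/2\rfloor$ positive coordinates to a vertex with one more. Let $\beta(y)$ be the fraction of these edges whose endpoints have different labels. Parity and majority, with ties labelled $-1$, have $\beta=1$. For a uniformly random labelling, the disagreements are pairwise independent fair bits. By Chebyshev's inequality, $\beta\ge1/3$ for all but an $o(1)$ fraction of labellings.

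**Theorem 3.** *Let $N\ge3$ and let $y$ be any labelling.*

*(a) Let $0<\delta\le1/4$ and $M=e^{C/\delta}$. Every LipsFormer with temperatures at most $\tau_0$ that realizes $y$ satisfies*

$$
K\ge\frac{\beta(y)\,N^{1/4-\delta}}{M\min\{M^L,e^{M\kappa}\}} .
$$

*In particular, $K\ge\beta(y)N^{1/4-o(1)}$ whenever $\min\{L,\kappa\}=o(\log N)$.*

*(b) Some ReLU network with two hidden layers realizes $y$ and has product of spectral norms at most $CN^{1/4}\log^{3/4}N$. Hence $y$ is realized by a LipsFormer with $L=\kappa=2$ and $K\le CN^{1/4}\log^{3/4}N$.*

The proof is in Appendix B. Thus, in this regime, majority is as expensive to certify as any labelling, up to a factor $N^{o(1)}$.

In [1, Theorem 2], the affine maps are treated as 1-Lipschitz, so that $K\le e^\kappa$. Under that assumption, part (a) with $\delta=1/8$ shows that majority requires $\kappa\ge c\log N$ for large $N$. No choice of depth or width then keeps the guarantee $e^\kappa$ below a fixed positive power of $N$.

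### 5.2 Comparison with semidefinite certificates

Consider a ReLU network $z_l=(W_lz_{l-1}+b_l)_+$ for $1\le l\le L$, with output $W_{L+1}z_L+b_{L+1}$. LipSDP-Neuron [4] certifies the bound $K$ if there are diagonal matrices $T_l\succeq0$ such that, for all vectors $u_0,\dots,u_L$,

$$
|W_{L+1}u_L|^2+2\sum_{l=1}^Lu_l^\top T_l(W_lu_{l-1}-u_l)\le K^2|u_0|^2. \tag{8}
$$

**Corollary 2.** *If such a network realizes $y$ and satisfies (8), then $K\ge\beta(y)N^{1/4-\delta}e^{-C(L+1)/\delta}$ for $N\ge3$ and $0<\delta\le1/4$.*

The proof is in Appendix B.3.

### 5.3 The role of each hypothesis

**Depth or budget.** For $a,b\in\{\pm1\}$,

$$
ab=\frac1{\sqrt2}\Big(\Big|\frac{a+b}{\sqrt2}\Big|-\Big|\frac{a-b}{\sqrt2}\Big|\Big).
$$

For $N=2^m$, a binary tree of these gates computes parity with $m$ hidden layers and all spectral norms equal to one. Lemma 1 with $t=m$ gives $L=\log_2N$ and $K\le e$. So $o(\log N)$ cannot be replaced by $O(\log N)$ in Theorem 3(a).

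**Certificate versus true constant.** Networks with one hidden $\tanh$ layer are dense in $C^1$ on compact sets [15]. Apply this to a mollified 1-Lipschitz extension of $y$ and rescale slightly. The resulting network realizes $y$, and its true Lipschitz constant on $[-2,2]^N$ is arbitrarily close to $1$ or smaller. The lower bound thus measures the cost of certification itself.

**Width and margin.** The construction in part (b) uses dense layers and exponential width. The margin is required on every input, although part (a) uses it only on the two middle levels of the cube.

## 6 Conclusion

At bounded temperature and budget, a LipsFormer certificate controls almost three halves of a derivative, uniformly in depth, width and sequence length. On the Boolean cube, this makes the worst-case price of certification $N^{1/4+o(1)}$ whenever depth or budget is $o(\log N)$. We have not determined the lower-order factor, or whether polynomial width attains this exponent for majority. Our results concern representation and make no claim about training dynamics.

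## A Proof of Theorem 1

### A.1 A measure of sign change

For a real random variable $Y\in L^2$, define

$$
v(Y)=\mathbb E|Y-\mathbb EY|,\qquad J(Y)=\mathbb E|Y|-|\mathbb EY|=2\min_\pm\mathbb E(\pm Y)_+ .
$$

Then $0\le J(Y)\le v(Y)$. For $v\ge0$, let

$$
h_v(t)=\max_{0\le a\le v}(2at-a^2).
$$

This one-sided Huber function is convex in $t$ and nondecreasing in both $t$ and $v$. It equals $0$ for $t\le0$, $t^2$ for $0\le t\le v$, and $2vt-v^2$ for $t\ge v$. The definition gives

$$
h_v(t)\le\min\{t^2,2vt_+\},\qquad h_{4v}\le4h_v,\qquad h_{v'}(t)\le h_v(t)+2|v-v'|t_+ . \tag{9}
$$

Also $h_v(2t)=4h_{v/2}(t)\le4h_v(t)$, so convexity gives $h_v(t+u)\le2h_v(t)+2u^2$. Define

$$
\Theta(Y)=\min_\pm\mathbb E\,h_{v(Y)}(\pm Y).
$$

**Lemma 3.** *For $Y,Y'\in L^2$ on the same probability space,*

$$
\tfrac14J(Y)^2\le\Theta(Y)\le v(Y)J(Y),\qquad \sqrt{\Theta(Y')}\le\sqrt2\Big(\sqrt{\Theta(Y)}+\|Y-Y'\|_2\Big).
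$$

*Proof.* Write $v,J,\Theta$ for the values at $Y$. The bound $\Theta\le vJ$ follows from (9). For either sign, Jensen's inequality gives

$$
\mathbb Eh_v(\pm Y)\ge h_v\big(\mathbb E(\pm Y)_+\big)\ge h_v(J/2)=J^2/4.
$$

For the last inequality, change the signs of both variables if necessary so that $\Theta=\mathbb Eh_v(Y)$. If $v=0$, choose the sign that makes the constant $Y$ nonpositive. Put $m=\mathbb EY_+$. When $v>0$, the chain $h_v(m)\le\Theta\le v^2$ forces $m\le v$. When $v=0$, we have $m=0$. In both cases $m^2=h_v(m)\le\Theta$.

Let $d=\|Y-Y'\|_2$ and $v'=v(Y')$. Then $|v-v'|\le v(Y-Y')\le d$. Therefore

$$
\Theta(Y')\le\mathbb Eh_{v'}(Y')\le2\mathbb Eh_{v'}(Y)+2d^2\le2\Theta+4dm+2d^2\le2\big(\sqrt\Theta+d\big)^2. \qquad∎
$$

### A.2 Sums of independent increments

**Lemma 4.** *Let $Z_1,Z_2,\dots$ be independent, identically distributed, centered and square-integrable. Let $S_k=a+Z_1+\dots+Z_k$ with $a\in\mathbb R$, and let $q(b)=\Theta(b+Z_1)$. For every integer $R\ge1$,*

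$$
\frac1R\sum_{k=0}^{R-1}\mathbb Eq(S_k)\le12R^{-3/2}\,\Theta(S_{2R}).
$$

*Proof.* Put $v_k=v(S_k)$. By Lemma 3, $q(b)\le v_1(\mathbb E|b+Z_1|-|b|)$. The sum telescopes:

$$
\sum_{k<R}\mathbb Eq(S_k)\le v_1\big(\mathbb E|S_R|-|a|\big)=v_1J(S_R). \tag{10}
$$

Let $\varepsilon_i$ be independent fair signs. Khinchin's inequality [16] states that $\mathbb E|\sum\varepsilon_ia_i|\ge2^{-1/2}(\sum a_i^2)^{1/2}$. Combining it with symmetrization and Cauchy–Schwarz gives

$$
v_R\ge\frac12\mathbb E\Big|\sum_{i\le R}\varepsilon_iZ_i\Big|\ge\frac1{2\sqrt2}\mathbb E\Big(\sum_{i\le R}Z_i^2\Big)^{1/2}\ge\frac{\sqrt R}{2\sqrt2}\,v_1. \tag{11}
$$

Let $T=S_{2R}-S_R$ and $v=v_{2R}$. Jensen's inequality gives $v\ge v_R$. For $b>0$, the number $m=\mathbb E(b+T)_+$ is at least $\max\{b,v_R/2\}$. Testing the maximum that defines $h_v$ at $v_R/2$ gives

$$
\mathbb Eh_v(b+T)\ge h_v(m)\ge v_Rm-\tfrac14v_R^2\ge\tfrac12v_Rm\ge\tfrac12v_Rb .
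$$

Since $T$ is independent of $S_R$, it follows that

$$
\mathbb Eh_v(S_{2R})\ge\tfrac12v_R\,\mathbb E(S_R)_+\ge\tfrac14v_RJ(S_R).
$$

The same argument applies to $-S_{2R}$, so $v_RJ(S_R)\le4\Theta(S_{2R})$. Combine this with (10) and (11), and note that $8\sqrt2<12$. ∎

### A.3 A recursion over scales

Fix a real $f\in L^2(G)$ and an admissible measure $\mu$. Let $T_\xi f(x)=f(x\xi)$ and $P=\mathbb E_{\xi\sim\mu}T_\xi$. Define

$$
\omega(\mu)=\|f-Pf\|_2,\qquad \mathcal A(\mu)^2=\mathbb E_x\,\Theta\big(f(x\xi)\mid x\big).
$$

Here $x$ is uniform, $\xi\sim\mu$ is independent of $x$, and $\Theta$ is evaluated on the conditional law.

**Lemma 5.** *For every integer $R\ge1$,*

$$
\mathcal A(\mu)\le7R^{-3/4}\mathcal A(\mu^{*2R})+30R^2\omega(\mu).
$$

*Proof.* Write $\omega=\omega(\mu)$. Each $T_\xi$ is unitary. Admissibility makes $P$ self-adjoint and makes it commute with every $T_\xi$. For any $u\in L^2(G)$,

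$$
\mathbb E\|(T_\xi-I)u\|_2^2=2\|(I-P)^{1/2}u\|_2^2 .
$$

Using this twice, for independent $\xi,\xi'\sim\mu$, gives

$$
\mathbb E\|(T_\xi-I)(T_{\xi'}-I)f\|_2^2=4\omega^2. \tag{12}
$$

Let $\xi_1,\xi_2,\dots$ be independent steps and let $\eta_k=\xi_1\cdots\xi_k$. Put

$$
Z_i=f(x\xi_i)-Pf(x),\qquad S_k=f(x)+\sum_{i\le k}Z_i,\qquad e_k=f(x\eta_k)-S_k .
$$

Given $x$, the $Z_i$ are independent, identically distributed and centered. We have $e_0=0$ and

$$
e_{k+1}-e_k=(T_{\eta_k}-I)(T_{\xi_{k+1}}-I)f(x)+(P-I)f(x).
$$

Since $T_{\eta_k}-I=\sum_{i\le k}T_{\eta_{i-1}}(T_{\xi_i}-I)$, equation (12) gives $\|e_{k+1}-e_k\|_2\le(2k+1)\omega$. Hence $\|e_k\|_2\le k^2\omega$.

Let $q_x$ be the function $q$ of Lemma 4 for the conditional law of $Z_1$. Fix $k<R$, and condition on $x,\xi_1,\dots,\xi_k$. Apply Lemma 3 to $f(x\eta_{k+1})$ and $S_{k+1}$, then take $L^2$ norms over the conditioning variables. Since $x\eta_k$ is uniform, this yields

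$$
\mathcal A(\mu)\le\sqrt2\Big(\sqrt{\mathbb Eq_x(S_k)}+R^2\omega\Big).
$$

By Lemma 4, some $k<R$ satisfies $\mathbb Eq_x(S_k)\le12R^{-3/2}\,\mathbb E\,\Theta(S_{2R}\mid x)$. A second application of Lemma 3, now conditioning only on $x$, gives

$$
\sqrt{\mathbb E\,\Theta(S_{2R}\mid x)}\le\sqrt2\big(\mathcal A(\mu^{*2R})+4R^2\omega\big).
$$

The lemma follows because $2\sqrt{12}<7$ and $8\sqrt{12}+\sqrt2<30$. ∎

### A.4 Summing over scales

Choose $R=\lceil28^{2/(3/2-s)}\rceil$ and put $\theta=7R^{-3/4}$. Then $\theta(2R)^{s/2}\le1/2$. By (9), $\mathcal A$ is always at most $\|f\|_2$. We may therefore iterate Lemma 5 indefinitely:

$$
\mathcal A(\mu)\le30R^2\sum_{j\ge0}\theta^j\,\|f-P^{(2R)^j}f\|_2. \tag{13}
$$

For a function $u$ of $t>0$, let $\mathcal N(u)^2=\int_0^\infty u(t)^2t^{-1-s}dt$. Replacing $u(t)$ by $u(2Rt)$ multiplies $\mathcal N(u)$ by $(2R)^{s/2}$. Thus (13) with $\mu=\mu_t$ gives

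$$
\mathcal N\big(\mathcal A(\mu_t)\big)\le60R^2\,\mathcal N\big(\omega(\mu_t)\big).
$$

We have $P_t|f|(x)-|P_tf(x)|=J(f(x\xi)\mid x)$. Lemma 3 therefore gives

$$
\big\|\,|f|-P_t|f|\,\big\|_2\le\omega(\mu_t)+2\mathcal A(\mu_t).
$$

Finally, the spectral theorem shows that for every $u\in L^2(G)$,

$$
\mathcal N\big(\|u-P_tu\|_2\big)^2=[u]_s^2\int_0^\infty(1-e^{-t})^2t^{-1-s}dt .
$$

The integral is positive and finite. Hence $[\,|f|\,]_s\le(1+120R^2)[f]_s$, which is the required bound.

### A.5 Failure for $s\ge3/2$

For unit vectors $u,u'$ with inner product $r$, the arc-cosine formula [17] is

$$
\mathbb E_g(g\cdot u)_+(g\cdot u')_+=\frac{\sqrt{1-r^2}+r(\pi-\arccos r)}{2\pi}=\sum_{m\ge0}a_mr^m .
$$

Its second derivative is $1/(2\pi\sqrt{1-r^2})$. Thus all $a_m$ are nonnegative, and $a_m\ge cm^{-5/2}$ for even $m\ge2$.

Let $f_g(x)=g\cdot x+\sqrt Ng_0$, with independent standard Gaussian coefficients. For cube vertices at Hamming distance $d(x,x')$, the formula gives

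$$
\Gamma(x,x'):=\mathbb E\,f_g(x)_+f_g(x')_+=2N\sum_{m\ge0}a_m\Big(1-\frac{d(x,x')}N\Big)^m. \tag{14}
$$

Build a random set $E_m$ from the empty set in $m$ steps. At each step, do nothing with probability $1/2$, and otherwise toggle a uniform coordinate. Then $(1-d(x,x')/N)^m=\mathbb E\prod_{i\in E_m}x_ix_i'$. For $m\le N$,

$$
\mathbb E|E_m|=\tfrac N2\big(1-(1-1/N)^m\big)\ge m/4 .
$$

Comparing Fourier coefficients in (14) and applying Jensen's inequality gives, for $s\ge3/2$,

$$
\mathbb E[(f_g)_+]_s^2=2N\sum_ma_m\mathbb E|E_m|^s\ge2N\sum_{m\le N}a_m(m/4)^{3/2}\ge cN\log N .
$$

In contrast, $\mathbb E[f_g]_s^2=N$. Since $f_+=(f+|f|)/2$, no stability constant can be independent of $N$. ∎

## B Proofs of Theorem 3 and Corollary 2

### B.1 A stable seminorm on the middle levels

Identify a vertex with its set of positive coordinates. Let $k=\lfloor N/2\rfloor$ and $n=N-k$, so that $n(k+1)\ge N^2/4$. Let $\Omega_0$ and $\Omega_1$ be the sets of size $k$ and $k+1$, each with its uniform measure.

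Let $\mu$ be the law of the transposition $\xi=(a\,b)$, where $a,b$ are independent and uniform, and $a=b$ gives the identity. This measure is admissible. Fix $z_0\in\Omega_1$, and lift a function on $\Omega_1$ to the symmetric group by $\pi\mapsto f(\pi^{-1}z_0)$. The operator $P$ then becomes $Pf(z)=\mathbb Ef(\xi z)$. Products of a Poisson number of steps give a semigroup with $\Lambda=I-P$, and we use its seminorm $[\cdot]_s$.

For $x\in\Omega_0$, let $Y_x=f(x\cup\{j\})$ with $j$ uniform outside $x$, and let $Uf(x)=\mathbb EY_x$. For $f$ on $\Omega_0\cup\Omega_1$, define

$$
[f]_*^2=\|f-Uf\|_{L^2(\Omega_0)}^2+\big[f|_{\Omega_1}\big]_s^2 .
$$

This is a nonnegative quadratic form on a finite-dimensional space, and it vanishes on constants. It therefore has the form required in Definition 3.

**Lemma 6.** *For $1\le s<3/2$, the seminorm $[\cdot]_*$ is $e^{C/(3/2-s)}$-stable.*

*Proof.* Theorem 1 handles the second term. For the first term,

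$$
\big|\,|f|(x)-U|f|(x)\big|\le|f(x)-Uf(x)|+J(Y_x).
$$

Write $\mathcal A$ and $\omega$ for $\mathcal A(\mu)$ and $\omega(\mu)$, computed from $f|_{\Omega_1}$. We will prove

$$
\|J(Y_x)\|_{L^2(\Omega_0)}\le6(\mathcal A+\omega). \tag{15}
$$

This suffices. Indeed, for $p\in[-1,1]$ and integers $m\ge1$,

$$
0\le1-p^m\le\min\{2,m(1-p)\}\le2\big(m(1-p)\big)^{s/2}.
$$

The spectral theorem and (13) then give $\omega\le2[f|_{\Omega_1}]_s$ and $\mathcal A\le120R^2[f|_{\Omega_1}]_s$.

*Step 1: comparison of two walks.* Fix $z\in\Omega_1$ and put $Y^z=f(\xi z)$. Remove a uniform $i\in z$, then add a uniform element outside $z\setminus\{i\}$. This returns to $z$ with probability $1/n$. It reaches each set obtained by one swap with probability $1/(n(k+1))\le4/N^2$. For $\xi z$, the corresponding probabilities are at least $1/2$ and exactly $2/N^2$. Hence, for every $\phi\ge0$,

$$
\mathbb E_i\mathbb E\,\phi(Y_{z\setminus i})\le2\,\mathbb E\,\phi(Y^z). \tag{16}
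$$

Let $w(z)=\mathbb E_i\,v(Y_{z\setminus i})$. Since $v(Y)\le2\mathbb E|Y-a|$ for every constant $a$, (16) gives $w(z)\le4v(Y^z)$.

*Step 2: the spread varies slowly.* We claim that

$$
\mathbb E_{z,i}\big(v(Y_{z\setminus i})-w(z)\big)^2\le8\omega^2. \tag{17}
$$

Take $i,i'$ independent and uniform in $z$. Put $x=z\setminus i$ and $x'=z\setminus i'=(i\,i')x$. By Jensen's inequality, it suffices to bound $\mathbb E(v(Y_x)-v(Y_{x'}))^2$.

Define $u(z')=f((i\,i')z')-f(z')$. For $j$ uniform outside $x$, the variable $f((i\,i')(x\cup j))$ has the law of $Y_{x'}$. The functional $v$ is a seminorm bounded by the standard deviation. So, for independent $j,j'$ outside $x$,

$$
\big(v(Y_x)-v(Y_{x'})\big)^2\le\tfrac12\,\mathbb E_{j,j'}\big(u(x\cup j')-u(x\cup j)\big)^2 .
$$

The difference on the right is a second difference of $f$ at $z'=x\cup j$, along $(j\,j')$ and $(i\,i')$. It vanishes if $i=i'$ or $j=j'$.

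Otherwise, the triple $(z',(i\,i'),(j\,j'))$ determines all the choices: $j$ is the member of its pair in $z'$, and $i$ is the member of its pair outside $x$. Using $|\Omega_0|n=|\Omega_1|(k+1)$, each possible triple has probability

$$
\frac1{|\Omega_0|n^3(k+1)}=\frac1{|\Omega_1|n^2(k+1)^2}\le4\cdot\frac1{|\Omega_1|}\Big(\frac2{N^2}\Big)^2 .
$$

This is at most four times its probability under a uniform point and two independent steps. By (12), the required expectation is at most $\frac12\cdot4\cdot4\omega^2$. This proves (17).

*Step 3: the Jensen gap.* For each $z$, choose the sign attaining $\Theta(Y^z)$. With that sign, put $m=\mathbb E(\pm Y_x)_+$, where $x=z\setminus i$, and write $w=w(z)$. Since $\min\{m,w\}^2\le h_w(m)$, Jensen's inequality gives

$$
\tfrac12J(Y_x)\le\min\{m,v(Y_x)\}\le\sqrt{\mathbb Eh_w(\pm Y_x)}+|v(Y_x)-w| .
$$

By (9), (16) and $w\le4v(Y^z)$, we have $\mathbb E_i\mathbb Eh_w(\pm Y_x)\le8\Theta(Y^z)$. Take $L^2$ norms over $(z,i)$, noting that $x$ is uniform on $\Omega_0$. Together with (17), this gives $\frac12\|J(Y_x)\|_2\le\sqrt8(\mathcal A+\omega)$, which implies (15). ∎

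### B.2 The lower bound

Take $s=3/2-2\delta$, and let $B=e^{C/\delta}$ be the constant of Lemma 6. Let $X$ be the input, viewed as a vector of signs.

On $\Omega_0$, the vector $UX-X$ has $n$ entries equal to $2/n$ and all other entries zero. Its squared norm is $4/n\le8/N$. On $\Omega_1$, the coordinate mean $\bar x$ is constant, and

$$
(I-P)X_a=\tfrac2N(X_a-\bar x),\qquad\sum_a(X_a-\bar x)^2\le N .
$$

Therefore

$$
[X]_*^2\le8/N+(2/N)^sN\le11N^{1-s}.
$$

Suppose $F$ realizes $y$. Then $y=\frac12(|F+1|-|F-1|)$ on the cube, so $[y]_*\le B[F]_*$. Also $[y]_*\ge\mathbb E_{\Omega_0}|y-Uy|=2\beta(y)$. We have shown that

$$
[F]_*\ge2\beta(y)/B,\qquad[X]_*\le4N^{-1/4+\delta}. \tag{18}
$$

Substituting (18) into Theorem 2 and enlarging $C$ proves Theorem 3(a). ∎

### B.3 Semidefinite certificates

Put $T_0=\frac12K^2I$. In (8), take $u_{l-1}=u$, $u_l=\frac12W_lu$, and all other vectors zero. Separately, take only $u_L$ nonzero. These choices give

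$$
|T_l^{1/2}W_lu|\le2|T_{l-1}^{1/2}u|,\qquad|W_{L+1}u|\le\sqrt2\,|T_L^{1/2}u| .
$$

By the trace formula in (2), both inequalities transfer to $[\cdot]_*$. Since $T_l$ is diagonal and $[f_+]_*\le B[f]_*$, we obtain

$$
[T_l^{1/2}z_l]_*\le B[T_l^{1/2}W_lz_{l-1}]_*\le2B[T_{l-1}^{1/2}z_{l-1}]_* .
$$

Thus $[F]_*\le(2B)^LK[X]_*$, and (18) proves Corollary 2. ∎

### B.4 The upper bound

Each matrix $\big((1-d(x,x')/N)^m\big)_{x,x'}$ in (14) is positive semidefinite. It is the Gram matrix of the $m$-th tensor powers of the unit vectors $(x,\sqrt N)/\sqrt{2N}$. If $m\ge N\log(4N)$, the off-diagonal entries in each row sum to at most

$$
\sum_{d\ge1}\binom Nd(4N)^{-d}\le e^{1/4}-1<\tfrac12 .
$$

Such a matrix is at least $I/2$. Summing over these $m$ gives

$$
\Gamma\succeq N\sum_{m\ge N\log(4N)}a_m\,I\succeq2\lambda I,\qquad\lambda=cN^{-1/2}(\log N)^{-3/2}.
$$

For the first layer, take $w$ independent copies of $(f_g)_+$, each multiplied by $w^{-1/2}$. Call this feature map $\phi$. As $w\to\infty$, its weight matrix satisfies $W_1^\top W_1\to I$, and its Gram matrix on the cube tends to $\Gamma$, almost surely. Fix a finite realization with $\|W_1\|\le2$ and Gram matrix at least $\lambda I$.

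Let $\Phi$ have columns $\phi(x)$. Its pseudoinverse satisfies $\|\Phi^+\|\le\lambda^{-1/2}$ and $\Phi^+\phi(x)=e_x$, the basis vector indexed by $x$.

Let $p=2^N$, and let $O$ be an orthogonal Hadamard matrix of order $p$, with entries $\pm p^{-1/2}$. Let $\Pi_\pm$ project onto the coordinates $x$ with $y(x)=\pm1$. Define

$$
W_2=\begin{pmatrix}O\Pi_+\\-O\Pi_+\\O\Pi_-\\-O\Pi_-\end{pmatrix}\Phi^+,\qquad W_3=p^{-1/2}\big(\mathbf 1^\top,\ \mathbf 1^\top,\ -\mathbf 1^\top,\ -\mathbf 1^\top\big).
$$

Every entry of $Oe_x$ has absolute value $p^{-1/2}$, so $W_3(W_2\phi(x))_+=y(x)$ for every vertex $x$. Moreover, $\|W_2\|\le\sqrt2\lambda^{-1/2}$ and $\|W_3\|=2$. The product of the three norms is at most

$$
4\sqrt2\,\lambda^{-1/2}\le CN^{1/4}\log^{3/4}N .
$$

Lemma 1 with $t=1$ completes the proof of Theorem 3(b). ∎

## C Comparison with Existing Works

The exponent $3/2$ for the absolute value is due to Bourdaud and Meyer [12]; see also Oswald [13]. Their results concern Euclidean space, where the problem can be reduced to functions on a line. The cube and its slices have no such reduction, and a function on them can jump across zero. Lemmas 3–5 use a random-walk argument that tolerates these jumps. Its square-root gain is related to the one in Peres's noise stability theorem [20], which concerns signs of linear functions. We are not aware of an earlier version of Theorem 1 for product spaces or slices.

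Tracking a higher-order seminorm through a constrained network appears in [6, 7], for the total variation of the derivative along a line under $\infty$-norm constraints. Our seminorms are quadratic, which makes them compatible with spectral norms at any width. The universality results [9, 10, 11] allow depth to grow freely and are consistent with Theorem 3. Hahn and Rofin [21] relate sensitive functions in standard Transformers to large LayerNorm gains. Our lower bound allows arbitrary linear mixing of tokens and applies to labellings whose Euclidean Lipschitz constant is one.

The architecture and its certificate come from Qi et al. [1]. The upper bound uses the kernel of Cho and Saul [17] and the known method of bounding a Gram matrix through high entrywise powers, as in [18]. The layerwise reading of LipSDP in Appendix B.3 is closely related to the parameterization of Wang and Manchester [19].
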